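# Event-Detecting Multi-Agent MDPs: A Direct Proof of the Factor-2 Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kumar and Zilberstein showed that a locally greedy algorithm earns at least half of the optimal value in any event-detecting multi-agent MDP (eMMDP). Their proof verifies submodularity by calculation and then applies a general theorem on matroids. We give a shorter, self-contained proof. The value of a policy is a sum of expected maxima, one per target, and each maximum is attained by a single entry of the policy. Looking at that entry gives the factor 2, for every order of the greedy steps, with no appeal to submodularity or matroid theory. The same representation yields the original submodularity theorem, the decomposition of marginal gains and the online bound in a few lines each.

## 1 Introduction

A team of sensors that watches several moving targets must decide where to look at every step, and a detection loses value the later it comes. Kumar and Zilberstein [2009] formalized this task as the *event-detecting* multi-agent MDP (eMMDP). They showed that optimal planning is NP-hard. Their main result is that a greedy algorithm, LGM, is a 2-approximation.

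Their argument has two stages. The first splits the value function around one time step and compares marginal gains to show that it is monotone and submodular. The details for sets that are not valid policies are omitted. The second stage invokes the theorem of Fisher *et al.* [1978] on greedy maximization over a partition matroid. The usual proof of that theorem works with the union of the greedy and optimal solutions, which is in general such an invalid set. Later work on related planning models also builds on submodular rewards [Kumar *et al.*, 2017; Chen *et al.*, 2026]. We know of no other published proof for eMMDPs.

We replace both stages with one identity (Lemma 1) and one inequality between real numbers (Eq. (4)). The underlying ideas are known from other settings. Kempe *et al.* [2003] prove submodularity by fixing all random outcomes in advance. Leskovec *et al.* [2007], whose argument is the closest to ours, treat early detection by a static sensor placement one scenario at a time. Sums of maxima, and bounds on them by positive parts, go back to facility location [Cornuéjols *et al.*, 1977]. Our inequality adapts the standard charging argument for greedy online matching with free disposal; see Feldman *et al.* [2009] for that model and Fahrbach *et al.* [2020] for its primal-dual treatment.

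Our contribution is the resulting proof for eMMDPs. It identifies a random experiment that reproduces the eMMDP value exactly, and it compares the greedy and optimal policies *within each outcome* of that experiment. This is also shorter than combining the method of Leskovec *et al.* with the theorem of Fisher *et al.* That route needs the same experiment, followed by a proof of submodularity and an element-by-element expansion of the union of two policies. The comparison given here needs neither of those two steps.

## 2 Event-detecting MMDPs

We use the model of Kumar and Zilberstein [2009], which has the following components.

- A set $\mathcal{T}$ of $k$ targets moves among finitely many locations over $T$ time steps. A state $s=\langle s_1,\ldots,s_k\rangle\in S$ lists their positions.
- The targets follow independent Markov chains, which the agents do not influence. We write $s^t$ for a state-time pair and $P(s^t)$ for the probability of state $s$ at time $t$.
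- At each step, each of $n$ agents idles or scans one of the locations available to it. A set $\tau\subseteq\mathcal{T}$ is *feasible* in state $s$ if some joint action has at least $d$ agents scanning $s_i$ for every $i\in\tau$. An attempted detection succeeds with probability $\sigma$.
- Detecting target $i$ at time $t$ is worth $R_i^t$, where $R_i^1\ge\cdots\ge R_i^T\ge0$.

Nonnegativity of the rewards is implicit in the original paper. Without it, monotonicity fails already for $T=1$.

### 2.1 Policies and their value

An *entry* $e=(s^t,\tau)$, with $\tau\subseteq\mathcal{T}$, is an instruction to attempt the targets in $\tau$ when the state at time $t$ is $s$. Let $E$ be the set of all entries, and let $D_{s^t}$ consist of the entries $(s^t,\tau)$ with $\tau$ feasible in $s$. A *policy* contains one entry from each $D_{s^t}$. Our proof of the factor 2 works for any notion of feasibility that leaves these sets nonempty.

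The value is defined for every $F\subseteq E$, whether or not it is a policy. Let $\pi_i^F(s^t)=1$ if $F$ contains an entry $(s^t,\tau)$ with $i\in\tau$, and let $\pi_i^F(s^t)=0$ otherwise. Then

$$
z(F)=\sum_{i=1}^k\sum_{t=1}^T R_i^t\,p_i^t(F)\prod_{u<t}\bigl(1-p_i^u(F)\bigr),
\qquad
p_i^t(F)=\sigma\sum_{s\in S}\pi_i^F(s^t)P(s^t). \tag{1}
$$

Solving the eMMDP means finding a policy that maximizes $z$. The *marginal gain* of an entry is $\rho_e(F)=z(F\cup\{e\})-z(F)$.

### 2.2 Hardness

For completeness we include the hardness result, which is not used later. The proof is a variant of the set-packing reduction of Kumar and Zilberstein.

**Theorem 1.** *Finding an optimal eMMDP policy is NP-hard.*

*Proof.* Finding a maximum independent set in a graph is NP-hard [Karp, 1972]. Given a graph of maximum degree $d\ge1$, place a stationary target of reward 1 at each vertex, and set $T=\sigma=1$. For each edge, create an agent that can scan either endpoint. For each vertex $v$, add $d-\deg(v)$ agents that can scan only $v$. A target now needs all $d$ agents that can reach it, so the feasible sets are exactly the independent sets. The value of choosing such a set is its size. □

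## 3 Expected maxima and eMMDPs

Since rewards never increase, the first detection of a target is also its most valuable one. We can therefore describe a target's reward as a maximum, after which the order of time plays no further role.

### 3.1 The value as an expected maximum

Draw states $X^1,\ldots,X^T$ and bits $Y_i^t$, *all independently*, with

$$\Pr[X^t=s]=P(s^t),\qquad \Pr[Y_i^t=1]=\sigma .$$

An entry $e=(s^t,\tau)$ *hits* target $i$ if $i\in\tau$, $X^t=s$ and $Y_i^t=1$. Let $w_i(e)=R_i^t$ if $e$ hits $i$, and let $w_i(e)=0$ otherwise. Put

$$W_i(F)=\max_{e\in F}w_i(e),\qquad W_i(\emptyset)=0 .$$

We write $x^+$ for $\max(x,0)$.

**Lemma 1.** *For all $F\subseteq E$ and $e\in E$,*

$$z(F)=\sum_{i}\mathbb{E}\bigl[W_i(F)\bigr], \tag{2}$$

$$\rho_e(F)=\sum_{i}\mathbb{E}\bigl[(w_i(e)-W_i(F))^+\bigr]. \tag{3}$$

*Proof.* Fix $i$. The event that some entry of $F$ hits $i$ at time $t$ has probability $p_i^t(F)$ and depends only on $(X^t,Y_i^t)$. By independence, the first hit occurs at time $t$ with probability $p_i^t(F)\prod_{u<t}(1-p_i^u(F))$. In that case $W_i(F)=R_i^t$, because rewards are nonincreasing and nonnegative. If there is no hit, then $W_i(F)=0$. So Eq. (2) is Eq. (1). Eq. (3) follows from $\max(a,b)-b=(a-b)^+$. □

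### 3.2 Monotonicity and submodularity

Lemma 1 immediately gives Theorem 2 of Kumar and Zilberstein, including the case of invalid policies. The approximation guarantee below does not depend on it.

**Theorem 2.** *The function $z$ is monotone and submodular on all subsets of $E$. That is, $\rho_e(F)\ge\rho_e(F')\ge0$ whenever $F\subseteq F'\subseteq E$ and $e\in E$.*

*Proof.* The terms of Eq. (3) are nonnegative, and $W_i(F)\le W_i(F')$. □

### 3.3 The greedy algorithm

List the sets $D_{s^t}$ in any order as $D_1,\ldots,D_N$, where $N=|S|\,T$. LGM visits them in turn and takes an entry of largest marginal gain from each.

**Algorithm 1: LGM** [Kumar and Zilberstein, 2009]

1. Set $G_0=\emptyset$.
2. For $j=1,\ldots,N$, choose $g_j\in\arg\max_{e\in D_j}\rho_e(G_{j-1})$ and set $G_j=G_{j-1}\cup\{g_j\}$.
3. Return $G=G_N$.

**Theorem 3 (main theorem).** *For every order and every way of breaking ties, the policy $G$ returned by LGM satisfies $z(O)\le2z(G)$ for all policies $O$.*

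*Proof.* Write $O=\{o_1,\ldots,o_N\}$ with $o_j\in D_j$. For every target $i$ and every outcome of the draws,

$$W_i(O)\le W_i(G)+\sum_{j=1}^N\bigl(w_i(o_j)-W_i(G_{j-1})\bigr)^+. \tag{4}$$

Indeed, choose $j$ with $w_i(o_j)=W_i(O)$. Since $G_{j-1}\subseteq G$, the $j$-th term is at least $W_i(O)-W_i(G)$, and the other terms are nonnegative.

Take expectations and sum over $i$. Lemma 1 and the greedy choice give

$$z(O)\le z(G)+\sum_{j=1}^N\rho_{o_j}(G_{j-1})\le z(G)+\sum_{j=1}^N\bigl(z(G_j)-z(G_{j-1})\bigr)=2z(G).\qquad\square$$

### 3.4 Computing the greedy step

The efficient implementation of LGM rests on the following decomposition, which is Theorem 3 of the original paper.

**Theorem 4.** *For every $F\subseteq E$ and every entry $(s^t,\tau)$,*

$$\rho_{(s^t,\tau)}(F)=\sum_{i\in\tau}\rho_{(s^t,\{i\})}(F).$$

*Proof.* The $i$-th term of Eq. (3) is zero when $i\notin\tau$, and it is the same for all $\tau$ containing $i$. □

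**The constraint formulation.** Following Kumar and Zilberstein, the step at $s^t$ is solved as a constraint optimization problem whose variables are the agents' actions. For each target $i$, one constraint pays $\rho_{(s^t,\{i\})}(G_{j-1})$ if at least $d$ agents scan $s_i$, and pays zero otherwise. These gains are nonnegative by Eq. (3) and additive by Theorem 4. Hence the targets covered by an optimal joint action form a best entry of $D_{s^t}$.

**Complexity.** The random draws occur only in the analysis, so the algorithm and its cost are unchanged. Given the probabilities $P(s^t)$, maintain the table of values $p_i^t$. The gain of one target is found in $O(T)$ operations by adding $\sigma P(s^t)$ to $p_i^t$ and re-evaluating that target's part of Eq. (1). The total cost is $O(|S|\,T\,(kT+C))$, where $C$ is the cost of one constraint problem. With at most $a$ actions per agent and an ordering of induced width $m$, bucket elimination [Dechter, 1999] solves that problem by processing at most $n+k$ tables, each of size at most $a^{m+1}$. This gives the original dependence: linear in $|S|$ and $n$, quadratic in $T$, and exponential only in $m$.

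### 3.5 Online bounds

The same inequality gives the bound for arbitrary policies, which is Theorem 4 of the original paper.

**Theorem 5.** *For every $F\subseteq E$ and every policy $O$,*

$$z(O)\le z(F)+\sum_{s^t}\max_{e\in D_{s^t}}\rho_e(F).$$

*Proof.* Eq. (4) used only the inclusions $G_{j-1}\subseteq G$, so it holds with all of these sets replaced by $F$. Lemma 1 then gives $z(O)\le z(F)+\sum_j\rho_{o_j}(F)$, and each $o_j$ lies in $D_j$. □

## 4 Examples

Our first example shows that Theorem 3 is tight. It adapts a standard instance for locally greedy assignment [Golovin *et al.*, 2009]. Take $d=\sigma=1$, $T=2$, and one agent that can scan either of two stationary targets in different locations. The rewards are $(1,1)$ for the first target and $(1-\varepsilon,0)$ for the second. If LGM starts with time 1, it chooses the first target and ends with value 1. Scanning the second target and then the first earns $2-\varepsilon$.

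Our second example explains why the states in Lemma 1 are drawn independently. Take $\sigma=1$ and one stationary target with rewards $(1,1)$. It is placed uniformly at one of two locations, only one of which can be scanned. Always scanning that location has value $3/4$ under Eq. (1), although the target is actually found with probability $1/2$. Thus Eq. (1) treats different time steps as independent, and sampling trajectories would not reproduce it.

One may prefer the expected first-detection reward along actual trajectories. That objective is Eq. (2) with $(X^1,\ldots,X^T)$ drawn from the Markov chain. The proofs of Theorems 2–5 make no use of independence beyond Eq. (2). They therefore hold for this objective too, over the same class of policies, provided that LGM uses its marginal gains. The operation count in Section 3.4 applies to Eq. (1) only.

## 5 Conclusion

The value of an eMMDP policy is a sum of expected maxima. In each outcome, an optimal policy owes its reward for a target to one entry, and LGM considered that entry when it made the corresponding choice. These two facts prove the factor-2 guarantee of Kumar and Zilberstein in full. Their other structural results follow from the same formula for the marginal gain.
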